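\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lk}{\operatorname{Lk}}

\begin{document}

\title{The cost of convexity in neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

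\begin{abstract}
How much do local obstructions tell us about convexity? A neural code is convex if it records the firing patterns of neurons with convex open receptive fields. Such a code has no local obstructions: it contains certain mandatory codewords, which are determined by the topology of its simplicial complex. Lienkaemper, Shiu, and Woodstock showed that these codewords do not always suffice, but their counterexample becomes convex once a single codeword is added. We show that in general there is no small repair. For every large $N$, we construct a code with no local obstructions and at most $N$ codewords such that every convex code with the same simplicial complex, in any dimension, has at least $2^{2^{c(\log N)^{1/24}}}$ codewords, where $c>0$ is a constant. This exceeds every quasi-polynomial function of $N$, while $2^N$ codewords always suffice. The bound holds for closed receptive fields as well. Thus, convex sets can need vastly more regions than a good cover in order to produce the same nerve. Along the way, we give a criterion for a codeword to be non-mandatory, which is useful for complexes with few facets and small minimal non-faces.
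\end{abstract}

\noindent {\bf Keywords:} neural code, convex, local obstruction, good cover, nerve, VC dimension

\vskip .1in
\noindent {\bf MSC codes:} 05E45, 52A20, 52A35, 92C20

\section{Introduction}

A place cell is a neuron that fires when an animal visits a particular, roughly convex, part of its environment. The sets of cells that are seen to fire together form a \emph{neural code}, and the codes that can be produced by convex receptive fields are called \emph{convex}. A basic goal of the theory begun in~\cite{ring,GI,what} is to read off from a code what convexity demands of it.

The first answer was topological. Giusti and Itskov~\cite{GI} and Curto \emph{et al.}~\cite{what} showed that the simplicial complex of a code determines a list of \emph{mandatory} codewords, all of which are present if the code is convex. A code that contains them is said to have \emph{no local obstructions}. It was conjectured that every such code is convex, and Lienkaemper, Shiu, and Woodstock~\cite{LSW} found a counterexample on five neurons. They also observed that their code only barely fails: it can be made convex by adding one codeword, or alternatively by adding two others, without changing its simplicial complex. This led them to the problem of determining the minimal convex codes on each simplicial complex.

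The observation matters in practice, because a recording may miss some of the codewords that actually occur. If every code with no local obstructions were contained in a convex code of comparable size, with the same complex, then the conjecture would still be right in an approximate sense. We therefore ask:

\begin{question}\label{q:repair}
Can every code with no local obstructions be made convex, without changing its simplicial complex, by adding polynomially many codewords?
\end{question}

\begin{question}\label{q:mandatory}
Which simplicial complexes have few mandatory codewords?
\end{question}

\begin{question}\label{q:force}
What, other than topology, can force a convex code to be large?
\end{question}

Many obstructions to convexity have been found since~\cite{LSW}. They include non-collapsible links~\cite{CFS}, links that are not convex union representable~\cite{JN}, sunflowers~\cite{sunflowers}, order-forcing~\cite{JLY}, wheels~\cite{wheels}, and non-representable oriented matroids~\cite{KLR}. These certify that a given code is not convex, and to our knowledge none of them has been shown to require super-polynomially many additional codewords. Other quantitative results concern dimension. For instance, convex codes can have exponentially large embedding dimension~\cite{embedding}, and there are good covers in $\R^d$ whose nerves are not even $d$-collapsible~\cite{Tancer}. In Question~\ref{q:repair} the dimension is unrestricted.

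Here we show that the answer to Question~\ref{q:repair} is ``no'', by a wide margin. Theorem~\ref{thm:main} gives, for infinitely many $n$, a code on $n$ neurons that has no local obstructions and $2^{O((\log n)^{12})}$ codewords, such that every convex code with the same complex has at least
\[
2^{2^{c\sqrt{\log n}}}
\]
codewords. If we measure a code by the number of bits needed to name a codeword, then convexity can turn $b$ bits into $2^{c\,b^{1/24}}$ bits, and it never requires more than $2^b$ (Corollary~\ref{cor:F}). The lower bound holds for open and for closed receptive fields. It also survives if we allow the complex to grow, so long as no new pair of neurons fires together. Finally, the links of all missing codewords are collapsible, so our codes pass the stronger local test of Chen, Frick, and Shiu~\cite{CFS} as well.

The two halves of the proof give partial answers to the other questions. For Question~\ref{q:mandatory}, we show that if a complex has few facets and small minimal non-faces, then each mandatory codeword is an intersection of only a few facets (Theorem~\ref{thm:criterion}). For Question~\ref{q:force}, we identify a configuration of convex sets and separating hyperplanes that forces many neurons to fire in all possible combinations (Theorem~\ref{thm:array}).

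A result of a similar flavor is known in learning theory. Chase \emph{et al.}~\cite{CCHMY} proved that embedding a concept class in an extremal class can increase its VC dimension exponentially. Their obstruction is topological, whereas ours must be invisible to good covers.

\section{Background}\label{sec:background}

In this section we fix notation and recall the results that we need. We write $[n]=\{1,\dots,n\}$, and $\log$ is the logarithm to base $2$.

\subsection{Neural codes}

\begin{definition}
A \emph{neural code} $\CC$ is a family of subsets, called \emph{codewords}, of a finite set of \emph{neurons}. We always assume that $\emptyset\in\CC$. A family of sets $U_\nu\subseteq\R^d$, one for each neuron $\nu$, \emph{realizes} $\CC$ if
\[
\CC~=~\big\{\{\nu\mid x\in U_\nu\}\ \big|\ x\in\R^d\big\}\cup\{\emptyset\}~.
\]
The code is \emph{convex} (respectively, \emph{closed-convex}) if, for some $d$, it is realized by open (respectively, closed) convex sets. It is a \emph{good-cover code} if it is realized by open sets all of whose nonempty intersections are contractible.
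\end{definition}

\begin{definition}
A set $\tau$ of neurons is \emph{independent} in $\CC$ if every subset of $\tau$ has the form $\sigma\cap\tau$ for some $\sigma\in\CC$.
\end{definition}

\noindent A code with $k$ independent neurons has at least $2^k$ codewords. The largest such $k$ is the VC dimension of the code.

\subsection{Simplicial complexes}

The simplicial complex $\Delta(\CC)$ consists of all subsets of codewords of $\CC$. Its facets are the maximal codewords, and it is the nerve of any realization of $\CC$. The \emph{link} of a face $\sigma$ of a complex $\Delta$ is
\[
\Lk_\Delta(\sigma)~=~\{\tau\mid \tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in\Delta\}~.
\]
A \emph{minimal non-face} is a set that is not in $\Delta$, but all of whose proper subsets are.

Let $\Gamma$ be a complex with at least one vertex. Suppose that we wish to decide whether an unknown set $\tau$ of vertices is a face, by asking questions of the form ``is $v\in\tau$?''. We call $\Gamma$ \emph{nonevasive} if some strategy always reaches the answer without asking about every vertex. Kahn, Saks, and Sturtevant~\cite{KSS} proved that nonevasive complexes are collapsible, and hence contractible.

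\subsection{Local obstructions and convex completions}

We take the characterization of local obstructions in~\cite{what} as our definition.

\begin{definition}
A nonempty face $\sigma$ of $\Delta$ is \emph{mandatory} if $\Lk_\Delta(\sigma)$ is not contractible. A code $\CC$ has \emph{no local obstructions} if it contains every mandatory face of $\Delta(\CC)$.
\end{definition}

In the next result, part~1 is from~\cite{GI,what}, part~2 is~\cite[Theorem 3.13]{CFS}, and part~3 is due to Cruz, Giusti, Itskov, and Kronholm~\cite{CGIK}.

\begin{proposition}\label{prop:prior}
Let $\CC$ be a neural code.
\begin{enumerate}
\item If $\CC$ is convex, then $\CC$ has no local obstructions.
\item $\CC$ has no local obstructions if and only if $\CC$ is a good-cover code.
\item If $\CC$ contains every intersection of maximal codewords, then $\CC$ is convex and closed-convex.
\end{enumerate}
\end{proposition}

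By part~3, any code becomes convex if we add the codeword in which all neurons fire. A meaningful repair must therefore limit which neurons may fire together.

\begin{definition}
A \emph{convex completion} of $\CC$ is a convex code $\DD$ with $\CC\subseteq\DD\subseteq\Delta(\CC)$. We let $F(N)$ be the least number such that every code with no local obstructions and at most $N$ codewords has a convex completion with at most $F(N)$ codewords.
\end{definition}

\begin{example}\label{ex:LSW}
The non-convex code of~\cite{LSW} is
\[
\CC~=~\{\mathbf{2345},\mathbf{123},\mathbf{134},\mathbf{145},13,14,23,34,45,3,4,\emptyset\}~.
\]
It has no local obstructions, and both $\CC\cup\{1\}$ and $\CC\cup\{234,345\}$ are convex completions.
\end{example}

This code satisfies the \emph{tree criterion} of~\cite{LSW}: whenever an intersection $\sigma$ of maximal codewords is missing from the code, the nerve of the facets of the link of $\sigma$ is a tree. All such codes are cheap to repair:

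\begin{proposition}\label{prop:upper}
Every code $\CC$ has a convex completion with at most $2^{|\CC|}$ codewords. If $\CC$ has $m$ maximal codewords and satisfies the tree criterion, then it has one with at most $|\CC|+\binom m2$ codewords.
\end{proposition}

\begin{proof}
Add all intersections of maximal codewords, and apply part~3 of Proposition~\ref{prop:prior}. Each resulting codeword is the intersection of a subfamily of $\CC$, which gives the first bound. Now assume the tree criterion, and let $\sigma$ be an added codeword. If $\sigma$ lies in exactly two maximal codewords, then it is their intersection. Otherwise the tree has at least three vertices, two of which are non-adjacent, and $\sigma$ is the intersection of the corresponding two maximal codewords.
\end{proof}

\section{A code with no local obstructions and no small convex completion}\label{sec:main}

Our main result is the following.

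\begin{theorem}\label{thm:main}
For every sufficiently large integer $k$, there is a code $\CC_k$ on $n=2^{\Theta((\log k)^2)}$ neurons with the following properties.
\begin{enumerate}
\item Every face of $\Delta(\CC_k)$ that is not in $\CC_k$ has a collapsible link. In particular, $\CC_k$ has no local obstructions and is a good-cover code.
\item $|\CC_k|\le 2^{O((\log k)^{24})}$.
\item Let $\DD$ be a convex or closed-convex code on the same neurons, such that $\Delta(\DD)$ contains $\Delta(\CC_k)$ and has the same edges. Then $\DD$ has $k-1$ independent neurons, and so $|\DD|\ge 2^{k-1}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:F}
There is a constant $c>0$ such that, for all sufficiently large $N$,
\[
2^{2^{c(\log N)^{1/24}}}~\le~F(N)~\le~2^N~.
\]
Moreover, there is a good cover whose code has at most $N$ codewords, such that the code of any family of open convex sets (or of closed convex sets) with the same nerve has at least $2^{2^{c(\log N)^{1/24}}}$ codewords.
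\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the rest, apply Theorem~\ref{thm:main} with $k=\lceil 2^{c(\log N)^{1/24}}\rceil+1$, where $c$ is small enough that $|\CC_k|\le N$.
\end{proof}

In this section we construct the complex $\Delta_k=\Delta(\CC_k)$. We prove parts~1 and~2 of the theorem in Section~\ref{sec:criterion}, and part~3 in Sections~\ref{sec:array} and~\ref{sec:finding}.

\subsection{The simplicial complex}\label{sec:complex}

From now on, $k$ is sufficiently large, and all implied constants are absolute. Fix a prime $q$ with $k^{50}\le q\le 2k^{50}$. Let $P=\F_q^2$, and let $\Phi$ be the vector space of polynomials over $\F_q$ of degree less than $36$. The graph of $\varphi\in\Phi$ is a set $G_\varphi\subseteq P$ of $q$ points. We put
\[
\ell=\lceil 38\log q\rceil~,\qquad s=8\ell~,\qquad Q=q^{80}~,\qquad u=\big\lceil\log\big(8Q^s|\Phi|\big)\big\rceil~,\qquad \Lambda=2\ell u~.
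\]
Thus $s=\Theta(\log k)$ and $\Lambda=\Theta((\log k)^3)$. We call the elements of $[Q]$ \emph{keys}.

\begin{definition}\label{def:complex}
The \emph{neurons} are the triples $(A,B,\varphi)$, where $A$ and $B$ are disjoint sets of $4\ell$ keys each and $\varphi\in\Phi$. A \emph{location} $(t,E)$ assigns to each key $\kappa$ a weight $t_\kappa\ge0$ and a (possibly empty) affine subspace $E_\kappa\subseteq\Phi$, in such a way that $\sum_\kappa t_\kappa\le\Lambda$. The neuron $(A,B,\varphi)$ \emph{fires} at $(t,E)$ if:
\begin{enumerate}
\item $\sum_{\kappa\in A\cup B}t_\kappa\ge1$,
\item $\varphi\in E_\kappa$ for all $\kappa\in A$ with $t_\kappa>0$, and
\item $\varphi\notin E_\kappa$ for all $\kappa\in B$ with $t_\kappa>0$.
\end{enumerate}
The complex $\Delta_k$ consists of all sets of neurons that fire at a common location.
\end{definition}

The number of neurons is $n=\binom{Q}{4\ell}\binom{Q-4\ell}{4\ell}q^{36}$, so $\log n=\Theta((\log k)^2)$. Every neuron is a vertex of $\Delta_k$. We call $(A,B,\varphi)$ and $(B,A,\varphi)$ \emph{opposite} neurons. Opposite neurons do not form an edge of $\Delta_k$, because condition~1 provides a key of positive weight in $A\cup B$, and they make contradictory demands on that key.

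\subsection{Facets and minimal non-faces}

\begin{proposition}\label{prop:size}
The complex $\Delta_k$ has at most $2^{O((\log k)^6)}$ facets, and its minimal non-faces have size $O((\log k)^5)$.
\end{proposition}

The proof uses a standard fact from linear programming (see, for instance,~\cite{Furedi}). A \emph{fractional cover} of a family of finite sets is a nonnegative weighting of the elements that gives each set weight at least $1$. The least total weight of a fractional cover is the \emph{fractional cover number}.

\begin{lemma}\label{lem:LP}
Suppose that a finite family of nonempty sets, each of size at most $s$, has fractional cover number $a$. Then every fractional cover of weight $a$ is supported on at most $sa$ elements, and some subfamily with at most $sa$ members has fractional cover number $a$.
\end{lemma}

\begin{proof}
The dual program weights the sets so that the load on each element is at most $1$, and its optimal value is $a$. Take an optimal vertex of the dual. The total load is at most $sa$, so at most $sa$ elements have load exactly $1$. By complementary slackness, every optimal cover is supported on these elements. At a vertex, the number of sets of positive weight is at most the number of elements of load $1$, and these sets form the required subfamily.
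\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $\sigma$ be a facet, and let $(t,E)$ be a location at which it fires. The weights $t$ form a fractional cover of the sets $(A\cup B)\cap\operatorname{supp}t$, for $(A,B,\varphi)\in\sigma$. Replace $t$ by an optimal fractional cover of these sets that is a vertex of the polyhedron of fractional covers. The support can only shrink, so $\sigma$ still fires, and by maximality it is the set of all neurons that fire. By Lemma~\ref{lem:LP}, the new support has size $j\le s\Lambda$. Since $t$ is a vertex, it is determined by its support together with $j$ equations of the form $\sum_{\kappa\in A\cup B}t_\kappa=1$. Thus $\sigma$ is determined by $j$ keys, $j$ neurons, and $j$ affine subspaces. There are at most $1+|\Phi|^{37}$ affine subspaces, so the number of facets is at most
\[
s\Lambda\,\big(Qn(1+|\Phi|^{37})\big)^{s\Lambda}~=~2^{O((\log k)^6)}~.
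\]

Next, let $\sigma$ be any set of neurons. Call a key $\kappa$ \emph{blocked} by $\sigma$ if there is a neuron $(A,B,\varphi)\in\sigma$ with $\kappa\in B$ such that $\varphi$ lies in the affine span of
\[
\{\varphi'\mid (A',B',\varphi')\in\sigma,\ \kappa\in A'\}~.
\]
A key blocked by $\sigma$ is already blocked by at most $38$ neurons of $\sigma$. A key is unblocked exactly when some choice of $E_\kappa$ meets the demands of all neurons of $\sigma$. For $\nu=(A,B,\varphi)\in\sigma$, let $K_\nu$ be the set of unblocked keys in $A\cup B$. Then $\sigma\in\Delta_k$ if and only if the sets $K_\nu$ have a fractional cover of weight at most $\Lambda$.

Suppose that $\sigma\notin\Delta_k$, and let $\sigma'\subseteq\sigma$ be minimal such that the sets $K_\nu$, for $\nu\in\sigma'$, have no such cover. If one of them is empty, then $|\sigma'|=1$. Otherwise their fractional cover number is at most $\Lambda+1$ by minimality, and then Lemma~\ref{lem:LP} gives $|\sigma'|\le s(\Lambda+1)$. For each blocked key that appears in a neuron of $\sigma'$, add to $\sigma'$ at most $38$ neurons of $\sigma$ that block it. The resulting subset of $\sigma$ gives rise to the same sets $K_\nu$ for $\nu\in\sigma'$, so it is a non-face. Its size is at most $s(\Lambda+1)(38s+1)=O((\log k)^5)$.
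\end{proof}

\section{A criterion for non-mandatory codewords}\label{sec:criterion}

Every mandatory codeword is an intersection of facets~\cite{what}. Here we bound the number of facets that are needed. The proof adapts a halving strategy that is familiar from the study of decision trees~\cite{EH,LS}. A related quasi-polynomial bound, for inclusion--exclusion formulas, was given by Goaoc \emph{et al.}~\cite{GMPST}.

\begin{theorem}\label{thm:criterion}
Let $\Delta$ be a simplicial complex with $n$ vertices and $m$ facets, whose minimal non-faces have size at most $h$, where $h\ge2$. Let
\[
r~=~\big(\lfloor h\ln m\rfloor+1\big)\big(\lfloor h\ln n\rfloor+1\big)~.
\]
If $\sigma\in\Delta$ is not an intersection of at most $r$ facets, then $\Lk_\Delta(\sigma)$ is nonevasive. In particular, the link is collapsible, and $\sigma$ is not mandatory.
\end{theorem}

\begin{proof}
The link $\Gamma=\Lk_\Delta(\sigma)$ has at most $m$ facets, and its minimal non-faces have size at most $h$. By hypothesis, any $r$ or fewer facets of $\Gamma$ have a common vertex.

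We decide in rounds whether an unknown set $\tau$ is a face of $\Gamma$. We maintain a nonempty set $\mathcal M$ of facets that includes every facet containing $\tau$, and we start with all facets. In each round, call a vertex \emph{rare} if it lies in at most $(1-1/h)|\mathcal M|$ members of $\mathcal M$, and ask about every rare vertex that has not been asked about before.

If $\tau$ contains no rare vertex, then any $h$ vertices of $\tau$ lie in a common member of $\mathcal M$. Hence $\tau$ contains no minimal non-face, and we answer that it is a face. Otherwise, choose a rare vertex $v\in\tau$ and discard the members of $\mathcal M$ that omit $v$. If none remain, we answer that $\tau$ is not a face; if some do, we begin a new round. Each time, $|\mathcal M|$ is multiplied by at most $1-1/h<e^{-1/h}$. So there are at most $\lfloor h\ln m\rfloor+1$ rounds.

Consider any round, and choose $\lfloor h\ln n\rfloor+1$ members of that round's $\mathcal M$ independently at random. The expected number of rare vertices that lie in all of them is less than $1$, so for some choice there are none. Collecting these choices over all rounds, we obtain at most $r$ facets such that no vertex we asked about lies in all of them. These facets have a common vertex, and we never asked about it.
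\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Let $m$, $h$, and $r$ be as in Theorem~\ref{thm:criterion} for the complex $\Delta_k$. Define $\CC_k$ to consist of $\emptyset$ and all intersections of at least one and at most $r$ facets of $\Delta_k$. Then $\Delta(\CC_k)=\Delta_k$, and part~1 follows from Theorem~\ref{thm:criterion} and Proposition~\ref{prop:prior}. By Proposition~\ref{prop:size}, we have $r=O(h^2\log m\log n)=O((\log k)^{18})$. Therefore $|\CC_k|\le m^r+1\le 2^{O((\log k)^{24})}$.
\end{proof}

\section{A configuration that forces independent neurons}\label{sec:array}

We now turn to geometry, where it is convenient to use homogeneous coordinates. Let $H\subseteq\R^{d+1}$ be the set of vectors with positive last coordinate. By a \emph{cone} we mean a subset of $H$ that is closed under sums and positive multiples. Each convex set $U\subseteq\R^d$ gives a cone $\{\lambda(x,1)\mid x\in U,\ \lambda>0\}$. Cones $V_1,\dots,V_j$ are \emph{independent} if, for every $S\subseteq[j]$, some vector of $H$ lies in $V_i$ exactly when $i\in S$. If the cones of some receptive fields are independent, then so are the corresponding neurons.

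The configuration that we need is indexed by triples $j=(b,\varphi,w)$, where $b$ is a label, $\varphi\in\Phi$, and $w\in P$. We write $\varphi_j$ and $w_j$ for the last two components.

\begin{definition}\label{def:array}
An \emph{array} in a family $\VV$ of cones consists of $k$ \emph{blocks} $J_b\subseteq\{b\}\times\Phi\times P$, with distinct labels $b$ and with $|J_b|\ge|\Phi||P|/64$, together with the following data for each $j\in\bigcup_bJ_b$: two cones $V_j^+,V_j^-\in\VV$, a linear functional $f_j$, and a vector $x_j\in H$. For all indices $j$ and $j'$, we require that:
\begin{enumerate}[({A}1)]
\item $f_j>0$ on $V_j^+$, and $f_j<0$ on $V_j^-$;
\item $f_j(x_j)=1$ and $|f_j(x_{j'})|\le1$;
\item $x_{j'}\in V_j^-$ if $j$ and $j'$ are distinct indices in the same block with $w_{j'}\notin G_{\varphi_j}$, and $x_{j'}\in V_j^+$ in all other cases.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:array}
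For $k$ sufficiently large, every family of cones that contains an array has $k-1$ independent members.
\end{theorem}

The proof of Theorem~\ref{thm:array} rests on two lemmas that pull in opposite directions. The first says that if few cones are independent, then some of them must reach a definite distance toward vectors that they were not required to contain.

\begin{lemma}\label{lem:reach}
Let $V_1,\dots,V_k$ be cones, no $k-1$ of which are independent. Let $y_1,\dots,y_k\in H$ satisfy $y_{i'}\in V_i$ whenever $i'\ne i$. Then $y_1+\dots+y_k\in V_i$ for some $i$.
\end{lemma}

\begin{proof}
Suppose not. For nonempty $S\subseteq[k]$, let $y_S=\sum_{i\in S}y_i$. If $i\notin S$, then $y_S\in V_i$. If $i\in S$, then $y_S\notin V_i$, since otherwise we could add the remaining vectors and obtain $y_{[k]}\in V_i$. Letting $S$ range over the sets that contain $k$, we see that $V_1,\dots,V_{k-1}$ are independent, a contradiction.
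\end{proof}

The second lemma says that many cones that reach a definite distance, but not too far, must cross each other. We write $\Ex_w$ for the average over $w\in P$, and we set
\[
\varepsilon~=~\frac1{512k^2}~.
\]

\begin{lemma}\label{lem:cross}
Let $k$ be sufficiently large. Let $\Psi\subseteq\Phi$ satisfy $|\Psi|\ge\varepsilon|\Phi|$, let $o\in H$, and let $y_w\in H\cup\{0\}$ for $w\in P$. Suppose that for each $\varphi\in\Psi$ we have a cone $V_\varphi$, and a linear functional $f_\varphi$ that is positive on $V_\varphi$, such that:
\begin{enumerate}[(1)]
\item $o\in V_\varphi$, and $o+y_w\in V_\varphi$ for all $w\in P$, and $y_w\in V_\varphi\cup\{0\}$ for all $w\in G_\varphi$;
\item $f_\varphi(o)\le k^2$, and $|f_\varphi(y_w)|\le1$ for all $w\in P$, and $\Ex_wf_\varphi(y_w)\le-\varepsilon$.
\end{enumerate}
Then some $k$ of the cones $V_\varphi$ are independent.
\end{lemma}

\begin{proof}
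We will find a point that is close to the boundaries of many of the cones, and near which these boundaries are almost flat. We then select $k$ of them that can be crossed separately. Put
\[
\eta=\frac{\varepsilon}{2k^2}~,\qquad\delta=q^{-7}~,\qquad\omega=\frac{\delta\eta}{32k}~,\qquad M=\frac{8k}{\eta}~,
\]
and use the inner product $\langle g,z\rangle=\Ex_w\,g(w)z(w)$ on $\R^P$. For $a\in\R_{\ge0}^P$, let $y(a)=\Ex_w\,a(w)y_w$ and
\[
\gamma_\varphi(a)~=~\inf\{\theta>0\mid\theta o+y(a)\in V_\varphi\}~.
\]
By hypothesis~(1), $\gamma_\varphi$ is convex and positively homogeneous, and
\begin{equation}\label{eq:gamma}
0~\le~\gamma_\varphi(a)~\le~\langle a,\one_{P\setminus G_\varphi}\rangle~.
\end{equation}
The vector $\theta o+y(a)$ lies in $V_\varphi$ if $\theta>\gamma_\varphi(a)$, and does not if $0<\theta<\gamma_\varphi(a)$. For $a$ in the box $\mathcal B=[1,1+\varepsilon/2]^P$, hypothesis~(2) gives $f_\varphi(\theta o+y(a))\le\theta k^2-\varepsilon/2$. Hence
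\begin{equation}\label{eq:range}
\eta~\le~\gamma_\varphi(a)~\le~2\qquad\text{for }a\in\mathcal B~.
\end{equation}

\emph{Step 1: many boundaries are almost flat near a common point.}
Let $\lambda=\delta q^2=q^{-5}$, let $e_w$ be the standard basis vectors of $\R^P$, and consider the second differences
\[
D_{\varphi,w}(a)~=~\gamma_\varphi(a+\lambda e_w)+\gamma_\varphi(a-\lambda e_w)-2\gamma_\varphi(a)~\ge~0~.
\]
Fix all coordinates of $a\in\mathcal B$ except $t=a(w)$, and write $\psi(t)=\gamma_\varphi(a)$. The function $\psi$ is convex on $[0,3]$, with values in $[0,3]$, so it is $6$-Lipschitz on $[1/2,2]$. With $t_1=1+\varepsilon/2$, we therefore have
\[
\int_1^{t_1}D_{\varphi,w}\,dt~=~\int_{t_1}^{t_1+\lambda}\big(\psi(t)-\psi(t-\lambda)\big)\,dt-\int_1^{1+\lambda}\big(\psi(t)-\psi(t-\lambda)\big)\,dt~\le~12\lambda^2~.
\]
So the average of $\sum_wD_{\varphi,w}$ over $\mathcal B$ is at most $24q^2\lambda^2/\varepsilon=24q^{-8}/\varepsilon$. This is at most $\omega/2$, because $k/(\varepsilon\eta)=O(k^7)$ and $q\ge k^{50}$. By averaging and Markov's inequality, we can fix $a\in\mathcal B$ such that $\sum_wD_{\varphi,w}(a)\le\omega$ for at least half of all $\varphi\in\Psi$. By~\eqref{eq:range} and the pigeonhole principle, there are a set $\Psi'$ of such polynomials and a number $\theta>0$ with
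\begin{equation}\label{eq:tie}
|\Psi'|~\ge~\frac{\varepsilon\omega}6|\Phi|~\ge~q^{-8}|\Phi|~,\qquad\text{and}\qquad|\gamma_\varphi(a)-\theta|\le\omega\quad\text{for }\varphi\in\Psi'~.
\end{equation}

For $\varphi\in\Psi'$, let $g_\varphi$ be a subgradient of $\gamma_\varphi$ at $a$. The function $z\mapsto\gamma_\varphi(a+z)-\gamma_\varphi(a)-\langle g_\varphi,z\rangle$ is convex and nonnegative, and its values at $\lambda e_w$ and $-\lambda e_w$ sum to $D_{\varphi,w}(a)\le\omega$. The convex hull of all the points $\pm\lambda e_w$ is the ball $\Ex_w|z(w)|\le\delta$. Thus
\begin{equation}\label{eq:flat}
0~\le~\gamma_\varphi(a+z)-\gamma_\varphi(a)-\langle g_\varphi,z\rangle~\le~\omega\qquad\text{whenever }\Ex_w|z(w)|\le\delta~.
\end{equation}

\emph{Step 2: choosing $k$ cones and $k$ directions.}
By homogeneity, $\langle g_\varphi,a\rangle=\gamma_\varphi(a)$ and $\langle g_\varphi,e_w\rangle\le\gamma_\varphi(e_w)$. So, by~\eqref{eq:gamma} and~\eqref{eq:range}, the function $\tilde g_\varphi(w)=a(w)g_\varphi(w)$ satisfies
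\begin{equation}\label{eq:grad}
\tilde g_\varphi\le2\ \text{ on }P~,\qquad\tilde g_\varphi\le0\ \text{ on }G_\varphi~,\qquad\Ex_w\,\tilde g_\varphi(w)\ge\eta~.
\end{equation}
In particular, the set $X_\varphi=\{w\mid\tilde g_\varphi(w)<-M\}$ has density at most $2/M=\eta/(4k)$ in $P$.

Choose $\varphi_1,\dots,\varphi_k\in\Psi'$ independently and uniformly at random, and define
\[
Z_i=P\setminus\bigcup_{i'\ne i}X_{\varphi_{i'}}~,\qquad z_i(w)=a(w)\,\one_{Z_i}(w)\,\big(q\one_{G_{\varphi_i}}(w)-1\big)~.
\]
Then $\Ex_w|z_i(w)|\le4$, and $\langle g_{\varphi_{i'}},z_i\rangle$ is the average of $\tilde g_{\varphi_{i'}}\one_{Z_i}$ over $G_{\varphi_i}$ minus its average over $P$. The complement of $Z_i$ has density at most $\eta/4$, so~\eqref{eq:grad} gives
\begin{equation}\label{eq:diag}
\langle g_{\varphi_i},z_i\rangle~\le~0-\Big(\eta-2\cdot\frac\eta4\Big)~=~-\frac\eta2~.
\end{equation}
We claim that, with positive probability,
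\begin{equation}\label{eq:offdiag}
|\langle g_{\varphi_{i'}},z_i\rangle|~\le~\frac\eta{8k}\qquad\text{for all }i'\ne i~.
\end{equation}

To see this, fix any function $T\colon P\to[-M,M]$, and let $\varphi$ be uniform in all of $\Phi$. The $q$ random variables $T(x,\varphi(x))-q^{-1}\sum_{x'\in\F_q}T(x,x')$, for $x\in\F_q$, have mean zero, are bounded by $2M$, and are $36$-wise independent. When we expand the $36$th power of their sum, a term can have nonzero expectation only if it involves at most $18$ values of $x$. There are at most $q^{18}18^{36}$ such terms. By Markov's inequality, the averages of $T$ over $G_\varphi$ and over $P$ differ by more than $\eta/(8k)$ with probability at most
\[
\Big(\frac{288kM}{\eta}\Big)^{36}q^{-18}~=~O(k^{360})\,q^{-18}~\le~q^{-10}~.
\]
If $\varphi$ is instead uniform in $\Psi'$, then this probability is at most $q^{-2}$, by~\eqref{eq:tie}. Now, for $i'\ne i$, the function $T=\tilde g_{\varphi_{i'}}\one_{Z_i}$ is bounded by $M$ and does not depend on $\varphi_i$. Hence~\eqref{eq:offdiag} fails with probability at most $k^2q^{-2}<1$. We fix a choice for which it holds.

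\emph{Step 3: all patterns occur.}
Given signs $\xi_1,\dots,\xi_k\in\{\pm1\}$, let $z=\frac\delta{4k}\sum_i\xi_iz_i$. Then $\Ex_w|z(w)|\le\delta$, and~\eqref{eq:diag} and~\eqref{eq:offdiag} give
\[
\xi_i\langle g_{\varphi_i},z\rangle~\le~\frac\delta{4k}\Big(-\frac\eta2+\frac\eta8\Big)~=~-3\omega~.
\]
By~\eqref{eq:tie} and~\eqref{eq:flat}, we have $\gamma_{\varphi_i}(a+z)<\theta$ if $\xi_i=1$, and $\gamma_{\varphi_i}(a+z)>\theta$ if $\xi_i=-1$. So the vector $\theta o+y(a+z)\in H$ lies in $V_{\varphi_i}$ exactly when $\xi_i=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Suppose that no $k-1$ members of the family are independent. We use Lemma~\ref{lem:reach} twice, first across the blocks and then within one block, to obtain the hypotheses of Lemma~\ref{lem:cross}.

Consider the following game, which has one player for each block. Player $b$ chooses a pair $(j_b,j_b')\in J_b\times J_b$, and \emph{loses} if $\sum_{b'}x_{j'_{b'}}\in V_{j_b}^+$. By~(A3) and Lemma~\ref{lem:reach}, at least one player loses in every outcome. Each player wishes to minimize their probability of losing. By Nash's theorem that every finite game has an equilibrium in mixed strategies~\cite{Nash}, we may fix such an equilibrium. Some player $b$ then loses with probability at least $1/k$, and no pure strategy of that player does better.

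Fix this $b$. Let $Y=\sum_{b'\ne b}x_{j'_{b'}}$ be the random vector contributed by the other players, and let $o=k\,\Ex[Y]$. For $j\in J_b$, we always have $Y\in V_j^+$ and $f_j(Y)\le k$. For $j,j'\in J_b$, the event $L$ that $x_{j'}+Y\in V_j^+$ has probability $\pi\ge1/k$, and
\[
\pi\,(x_{j'}+o)~=~\Ex[(x_{j'}+Y)\one_L]+\Ex[Y(1-\one_L)]+(\pi k-1)\,\Ex[Y]~.
\]
The first term on the right is in $V_j^+$, and the other two are in $V_j^+\cup\{0\}$. We conclude that
\begin{equation}\label{eq:o}
o\in V_j^+~,\qquad f_j(o)\le k^2~,\qquad o+x_{j'}\in V_j^+\qquad\text{for all }j,j'\in J_b~.
\end{equation}

Next, call a pair $(j,j')\in J_b\times J_b$ \emph{exceptional} if $j=j'$ or $w_{j'}\in G_{\varphi_j}$. A random pair is exceptional with probability at most $(q|\Phi|+1)/|J_b|\le128/q$. Choose $j_1,\dots,j_k\in J_b$ independently at random. With probability at least $1/2$, no pair $(j_i,j_{i'})$ with $i\ne i'$ is exceptional. In that case, Lemma~\ref{lem:reach} applies to the cones $V_{j_i}^-$ and the vectors $x_{j_i}$. By~(A1) and~(A2), it gives an $i$ with
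\[
1+\sum_{i'\ne i}f_{j_i}(x_{j_{i'}})~<~0~.
\]
It follows that the negative part of $f_j(x_{j'})$ has average at least $1/(2k^2)$ over $J_b\times J_b$. The positive part is at most $1$, and it vanishes on non-exceptional pairs. So the average of $f_j(x_{j'})$ is at most $-1/(2k^2)+128/q\le-1/(4k^2)$. As $f_j(x_{j'})\ge-1$, a fraction at least $1/(8k^2)$ of the indices $j\in J_b$ satisfy
\begin{equation}\label{eq:negative}
\frac1{|J_b|}\sum_{j'\in J_b}f_j(x_{j'})~\le~-\frac1{8k^2}~.
\end{equation}

Let $\Psi$ be the set of polynomials $\varphi_j$ for these $j$. Since $|J_b|\ge|\Phi||P|/64$, we have $|\Psi|\ge\varepsilon|\Phi|$. For each $\varphi\in\Psi$, choose one such $j$ with $\varphi_j=\varphi$, and put $V_\varphi=V_j^+$ and $f_\varphi=f_j$. Finally, let
\[
y_w~=~\frac1{|\Phi|}\sum_{j'\in J_b,\ w_{j'}=w}x_{j'}~.
\]
This sum has at most $|\Phi|$ terms. Hence hypothesis~(1) of Lemma~\ref{lem:cross} follows from~\eqref{eq:o} and~(A3), and hypothesis~(2) follows from~\eqref{eq:o}, (A2), and~\eqref{eq:negative}. The lemma gives $k$ independent cones, which is a contradiction.
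\end{proof}

\section{Finding an array in every convex realization}\label{sec:finding}

Let $\DD$ be as in part~3 of Theorem~\ref{thm:main}. Opposite neurons have disjoint receptive fields, so we can separate them by hyperplanes, as in~\cite{KLR}. This will give~(A1), and it is easy to find points with the incidences in~(A3). The difficulty is~(A2), because the code tells us only the signs of the numbers $f_j(x_{j'})$, and nothing about their sizes. We will rescale the functionals and vectors so that the largest of these numbers are spread evenly, and then show that the pattern~(A3) can be assembled around them, wherever they are.

\subsection{Rows and columns}

A \emph{tag} is a sequence of $2\ell$ keys. We call its first $\ell$ keys \emph{outer} and its last $\ell$ keys \emph{inner}.

A \emph{row} is a tuple $i=(\alpha_1,\alpha_2,\alpha_3,\alpha_4,\varphi)$ of four tags and a polynomial, in which all $s$ keys are distinct. It determines the opposite neurons
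\[
i^+=(\alpha_1\cup\alpha_2,\ \alpha_3\cup\alpha_4,\ \varphi)\qquad\text{and}\qquad i^-=(\alpha_3\cup\alpha_4,\ \alpha_1\cup\alpha_2,\ \varphi)~,
\]
where we regard the tags as sets. Positions $1$ and $2$ of a row have \emph{sign} $+$, and positions $3$ and $4$ have sign $-$.

An \emph{entry} is a pair $(\beta,w)$, where $\beta$ is a tag and $w\in P$. A \emph{column} is a sequence of $u$ entries in which all $\Lambda$ keys are distinct. We regard a column as a location, as follows. Its keys have weight $1$, and all other keys have weight $0$. For a key $\kappa$ in the entry $(\beta,w)$, we let $E_\kappa=\Phi$ if $\kappa$ is outer, and $E_\kappa=\{\varphi\mid w\in G_\varphi\}$ if $\kappa$ is inner.

Let $\mathcal R$, $\mathcal E$, and $\mathcal P$ be the sets of rows, entries, and columns, respectively. Since $Q\ge\Lambda^2\ge s^2$, we have
\begin{equation}\label{eq:counts}
\tfrac12Q^s|\Phi|~\le~|\mathcal R|~\le~Q^s|\Phi|\qquad\text{and}\qquad|\mathcal P|~\ge~\tfrac12|\mathcal E|^u~.
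\end{equation}
A row $i$ and a column $p$ are \emph{linked} if exactly one tag of $i$ shares a key with $p$, and one of the neurons $i^\pm$ fires at $p$. The next lemma is immediate from Definition~\ref{def:complex}.

\begin{lemma}\label{lem:linked}
Let $i$ be a row with polynomial $\varphi$, and let $p$ be a column. Suppose that $i$ and $p$ share at least one key, and that all shared keys lie in one tag of $i$, in a position of sign $\chi$, and in one entry $(\beta,w)$ of $p$.
\begin{enumerate}
\item If all shared keys are outer keys of $\beta$, then $i^\chi$ fires at $p$.
\item If all shared keys are inner keys of $\beta$, then $i^\chi$ fires at $p$ when $w\in G_\varphi$, and $i^{-\chi}$ fires at $p$ when $w\notin G_\varphi$.
\end{enumerate}
In either case, $i$ and $p$ are linked.
\end{lemma}

Fix a realization $(U_\nu)$ of $\DD$ in $\R^d$ by open convex sets or by closed convex sets. Since $\Delta_k\subseteq\Delta(\DD)$, for each nonempty face of $\Delta_k$ we can choose a point in the intersection of its receptive fields. In the closed case, we intersect every $U_\nu$ with a closed ball that contains all of these points; this creates no new codewords. Let $V_\nu$ be the cone of $U_\nu$.

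For each column $p$, we now have a vector $x_p\in H$ that lies in $V_\nu$ for every neuron $\nu$ that fires at $p$. For each row $i$, the sets $U_{i^+}$ and $U_{i^-}$ are nonempty, and they are disjoint because $\Delta(\DD)$ and $\Delta_k$ have the same edges. They are both open or both compact. So there is a linear functional $f_i$ on $\R^{d+1}$ that is positive on $V_{i^+}$ and negative on $V_{i^-}$. In particular, $f_i(x_p)\ne0$ whenever $i$ and $p$ are linked.

\subsection{Rescaling}

We are free to multiply each $f_i$ and each $x_p$ by a positive number. The normalization below comes from the classical duality for the transportation problem. It plays a role like that of the normalization in Forster's lower bound for sign rank~\cite{Forster}.

\begin{lemma}\label{lem:scale}
The functionals $f_i$ and the vectors $x_p$ can be rescaled so that $|f_i(x_p)|\le1$ for all linked pairs $(i,p)$, and so that each row $i$ is linked to at least $|\mathcal P|/|\mathcal R|$ columns $p$ with $|f_i(x_p)|=1$.
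\end{lemma}

\begin{proof}
Consider the probability distributions $\mu$ on linked pairs whose marginals on $\mathcal R$ and on $\mathcal P$ are uniform. One example is the uniform distribution on the pairs that have the same first key and share no other key. Among all such $\mu$, choose one that maximizes $\sum\mu(i,p)\ln|f_i(x_p)|$. By linear programming duality, there are real numbers $a_i$ and $a'_p$ such that $\ln|f_i(x_p)|\le a_i+a'_p$ for all linked pairs, with equality whenever $\mu(i,p)>0$. Multiply $f_i$ by $e^{-a_i}$ and $x_p$ by $e^{-a'_p}$. Each row has total mass $1/|\mathcal R|$, and each pair has mass at most $1/|\mathcal P|$. So each row is in at least $|\mathcal P|/|\mathcal R|$ pairs of positive mass.
\end{proof}

We fix such a rescaling, and we call a linked pair \emph{tight} if $|f_i(x_p)|=1$.

\subsection{Assembling the array}

\begin{proposition}\label{prop:find}
The family of cones $V_\nu$ contains an array.
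\end{proposition}

\begin{proof}
Call a position $\rho\in[4]$ \emph{free} for a tight pair $(i,p)$ if the tag of $i$ in position $\rho$ shares no key with $p$, and the sign of $\rho$ is the sign of $f_i(x_p)$. Every tight pair has a free position, because two positions have the right sign and only one tag meets $p$. So each row has a position that is free for at least a quarter of its tight pairs. One position $\rho$ serves in this way for at least a quarter of all rows, and we call those rows \emph{good}. Let $\chi$ be the sign of $\rho$.

For a good row $i$, let $\mathcal P_i$ be the set of columns $p$ such that $(i,p)$ is tight and $\rho$ is free for it. Let $\mathcal E_i$ be the set of entries that occur in some column of $\mathcal P_i$. By Lemma~\ref{lem:scale}, the bounds~\eqref{eq:counts}, and the choice of $u$,
\[
|\mathcal E_i|^u~\ge~|\mathcal P_i|~\ge~\frac{|\mathcal P|}{4|\mathcal R|}~\ge~\frac{|\mathcal E|^u}{8Q^s|\Phi|}~\ge~\Big(\frac{|\mathcal E|}2\Big)^u~.
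\]
So $\mathcal E_i$ contains at least half of all entries. For each $e\in\mathcal E_i$, fix a column $p(i,e)\in\mathcal P_i$ in which $e$ occurs.

We now choose rows and entries at random, using complementary binary strings as in the set-pair systems of Bollob\'as~\cite{Bollobas}. Let $I=[64k]\times\Phi\times P$, so that $|I|\le q^{39}$. Since $2^\ell\ge q^{38}$, we may encode the labels $b\in[64k]$ by distinct strings in $\{0,1\}^\ell$, and likewise the pairs $(\varphi,w)\in\Phi\times P$. Introduce independent, uniformly random keys
\[
v(t,0),\ v(t,1),\ v_b(t,0),\ v_b(t,1)\qquad(t\in[\ell],\ b\in[64k])~,
\]
together with $6\ell$ further \emph{private} ones for each $j\in I$. We call all of these \emph{variables}. Let $j=(b,\varphi,w)$, and let $\zeta$ and $\xi$ be the strings that encode $b$ and $(\varphi,w)$. Define two tags by
\begin{align*}
\alpha^j~&=~\Big(\big(v(t,\zeta_t)\big)_{t\in[\ell]},\ \big(v_b(t,\xi_t)\big)_{t\in[\ell]}\Big)~,\\
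\beta^j~&=~\Big(\big(v(t,1-\zeta_t)\big)_{t\in[\ell]},\ \big(v_b(t,1-\xi_t)\big)_{t\in[\ell]}\Big)~.
\end{align*}
The tags $\alpha^j$ and $\beta^j$ have no variable in common. On the other hand:
\begin{enumerate}
\item[$(*)$] If $j\ne j'$, then $\alpha^j$ and $\beta^{j'}$ have at least one variable in common. The common variables are all outer if $j$ and $j'$ have different labels, and all inner if they have the same label.
\end{enumerate}

Let $i_j$ be the tuple that has $\alpha^j$ in position $\rho$, the private variables of $j$ in the other three positions, and the polynomial $\varphi_j$. Let $e_j=(\beta^j,w_j)$. Say that $j$ \emph{succeeds} if $i_j$ is a good row and $e_j\in\mathcal E_{i_j}$, and in that case put $p_j=p(i_j,e_j)$. If $j$ is also chosen uniformly at random, then $i_j$ is uniform in $[Q]^s\times\Phi$, and $e_j$ is uniform in $\mathcal E$ and independent of $i_j$. So the expected fraction of indices that succeed is at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$.

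Say that an \emph{accident} happens if, for some $j$ and some successful $j'$, a variable that occurs in $i_j$, but in neither $i_{j'}$ nor $e_{j'}$, takes a value that is a key of $p_{j'}$. Both the success of $j'$ and the column $p_{j'}$ are determined by $(i_{j'},e_{j'})$, which is independent of that variable. Hence the probability of an accident is at most $|I|^2s\Lambda/Q\le s\Lambda/q^2\le1/32$.

We may therefore fix an outcome in which there is no accident and at least $|I|/32$ indices succeed. Let $J_b$ be the set of successful indices with label $b$. At least $k$ of the $64k$ labels have $|J_b|\ge|\Phi||P|/64$, and we take $k$ of these sets as our blocks. For $j$ in a block, define
\[
V_j^+=V_{(i_j)^\chi}~,\qquad V_j^-=V_{(i_j)^{-\chi}}~,\qquad f_j=\chi f_{i_j}~,\qquad x_j=x_{p_j}~.
\]

Condition~(A1) is clear. The pair $(i_j,p_j)$ is tight and $\rho$ is free for it, so $f_j(x_j)=1$. This pair is linked, so $x_j$ lies in one of the cones $V_j^\pm$, and by~(A1) it lies in $V_j^+$.

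Finally, let $j\ne j'$, and consider a variable of $i_j$. If it occurs in $i_{j'}$, then it is not private, so it occurs in $\alpha^{j'}$. Its value is then not a key of $p_{j'}$, because $\rho$ is free for $(i_{j'},p_{j'})$. If it occurs in neither $i_{j'}$ nor $e_{j'}$, then its value is not a key of $p_{j'}$, because there is no accident. Thus the keys shared by $i_j$ and $p_{j'}$ are exactly the values of the variables common to $\alpha^j$ and $\beta^{j'}$. Now~$(*)$ and Lemma~\ref{lem:linked} give~(A3), and they show that $i_j$ and $p_{j'}$ are linked. So $|f_j(x_{j'})|\le1$ by Lemma~\ref{lem:scale}, which completes~(A2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
By Proposition~\ref{prop:find} and Theorem~\ref{thm:array}, some $k-1$ of the cones $V_\nu$ are independent. The corresponding neurons are independent in $\DD$.
\end{proof}

\begin{remark}
We used that the receptive fields are open or closed only in order to separate opposite neurons strictly. Some such hypothesis is necessary, because Franke and Muthiah~\cite{FM} showed that every code can be realized by convex sets if no topological condition is imposed.
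\end{remark}

\section{Discussion}

We have shown that the number of mandatory codewords of a simplicial complex does not control the size of its smallest convex code, even up to a quasi-polynomial function. Unlike the obstruction in Example~\ref{ex:LSW}, which disappears for closed sets~\cite{CGIK} and is removed by one codeword, ours persists under both kinds of change. Several questions remain.

First, what is the true growth of $F(N)$? Corollary~\ref{cor:F} shows that $\log\log F(N)$ lies between two powers of $\log N$, and we have made no attempt to optimize the exponent $1/24$. We have not proved a bound of the form $F(N)\ge2^{N^c}$. That would require a different construction, since our codes have quasi-polynomially many neurons and facets in terms of $k$.

Next, which codes are cheap to repair? Codes that satisfy the tree criterion are, by Proposition~\ref{prop:upper}. So are codes whose codewords have bounded size, since the whole complex is then only a constant factor larger than the code. Our examples are enormous and far from sparse, so they say nothing directly about recorded data. It would be valuable to know whether every code that is realized by a good cover in the plane has a convex completion of size polynomial in the numbers of neurons and codewords.

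Finally, Jeffs and Novik~\cite{JN} showed that in a convex code the link of every missing face is convex union representable, which is stronger than collapsible. We do not know whether the codes $\CC_k$ pass this test. Our proof shows that a convex completion needs many codewords, but it does not identify any particular one. Can a code that passes the test of~\cite{JN} still be this expensive to repair? Such a code would be a large-scale version of the choice, in Example~\ref{ex:LSW}, between adding $1$ and adding both $234$ and $345$.

\end{document}
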